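# Cutting stock with polylog(1/ε) extra bins in time $2^{\varepsilon\, OPT}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that, for every $0<\varepsilon\le 1/2$, packs any instance $I$ of the cutting stock problem into $OPT+O(\log^8(1/\varepsilon))$ bins in expected time $2^{\varepsilon\, OPT}(|I|+OPT)^{O(1)}$. Here $OPT$ is the optimum number of bins and $|I|$ is the encoding length. Nothing is assumed about the object lengths, the number of object types or the integrality gap. Grouping arguments need about $1/\varepsilon$ extra bins to reach this running time, even with at most three objects per bin.

## 1 Introduction

An instance $I$ of the *cutting stock problem* consists of $d$ rational lengths in $(0,1]$ and, for each length, a number of objects written in binary. The objects must be placed in as few bins of capacity 1 as possible. If the objects are listed one at a time we obtain the *bin packing problem*, so our results apply to it as well.

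The complexity of solving cutting stock exactly is now well understood. The problem is polynomial for constant $d$ [10] and fixed-parameter tractable in $d$ [21]. Under the Exponential Time Hypothesis (ETH) it needs time doubly exponential in $d$ [16].

Approximation algorithms are usually based on the linear programming relaxation of Gilmore and Gomory [9], whose value we denote by $LP(I)$. For bin packing, Karmarkar and Karp [20] obtained $OPT+O(\log^2 OPT)$ bins in polynomial time, and Hoberg and Rothvoss [11] obtained $OPT+O(\log OPT)$. Scheithauer and Terno [25] conjectured the modified integer round-up property (MIRUP), $OPT\le\lceil LP(I)\rceil+1$. Assuming it, Jansen and Solis-Oba [19] gave an $OPT+1$ algorithm whose dependence on $d$ is $d^{O(d)}$. They round down a basic solution of the relaxation. The remaining objects fit in $d$ bins and are packed by dynamic programming.

The conjecture was recently disproved, and every constant additive error was shown to be NP-hard to achieve [23]. Both statements hold already with three objects per bin [5], and the integrality gap on $n$ objects can be $\Omega(\sqrt{\log n/\log\log n})$ [24]. This leaves a quantitative question: how much time do $c$ extra bins save?

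With known methods, the exponent of the running time decreases only about linearly in $c$.

- Jansen, Kratsch, Marx and Schlotter [14] use one extra bin and time $2^{O(OPT\log^2 OPT)}$, apart from polynomial terms.
- Jansen's approximation scheme for multiple knapsack [13], run with accuracy $c/OPT$, gives $O(c)$ extra bins with exponent $O((OPT/c)\log^4(OPT/c))$. Under ETH, no general scheme for that problem can bring this exponent below the order of $OPT/c$ [15].
- If all lengths exceed $1/4$, linear grouping [8] and dynamic programming give $c$ extra bins with exponent $O((OPT/c)\log c)$.

We show that the saving is far larger. For all instances and all $c$ above an absolute constant, a randomized algorithm needs only the exponent
$$OPT/2^{\Omega(c^{1/8})}.$$
Equivalently, the exponent $\varepsilon\, OPT$ costs $O(\log^8(1/\varepsilon))$ extra bins (Theorem 2.1). This is exponentially fewer than grouping needs.

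The result can also replace the dynamic program in [19]. Suppose that an optimum basic solution of the relaxation is given and that the remaining objects satisfy MIRUP. Then $OPT+O(\log^8(1/\varepsilon))$ bins can be reached in expected time $2^{\varepsilon d}|I|^{O(1)}$ (Corollary 2.1).

We have not optimized the power 8. We do not know whether it can be lowered to 1, which would connect our bound to that of [11].

Several of our tools come from earlier work.

- Gluing similar objects is taken from [11], and our slots resemble those of [17].
- The link between packing and discrepancy is from [6]. We split packings with the methods of [4, 22].
- Recursive halving of an unknown solution is used in [18].
- Averaging two solutions of the same class is modeled on lattice sieves [1].
- Freezing endangered constraints goes back to Beck [3].
- Related dynamic programs appear in [2, 7].

The new ingredient is a recursion in which the error grows additively from level to level instead of doubling.

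## 2 The Algorithm

An optimum packing can be split into two parts, each holding nearly half of the objects in every range of lengths. After $h$ rounds of splitting, the parts are small enough for dynamic programming. The difficulty is that joining two approximate solutions doubles the error.

We prevent this in two steps. First, we compute many solutions of the same subproblem and average them by exchanging halves. This restores a small error on all but a few constraints. Second, on these few constraints we force the solution of the sibling subproblem to agree exactly with the optimum. Large errors therefore never meet.

Logarithms are to base 2. Let $h$ be an integer larger than a suitable absolute constant. We use without comment that polynomials in $h$ are then dominated by exponentials in $h$. Put
$$L=16h^2,\qquad \nu=2L+2,\qquad \tau=101\nu,\qquad \eta=2^{-2h},\qquad \Gamma=2^{14h}.$$
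Let $R=2^q$ be the least power of two with $R\ge(12hL)^2$, and let $\theta=8q\tau=O(h^2\log h)$.

Until Section 2.5 we fix a number of bins $k\ge 2^{20L}$ that is at least the total length of the objects. We put
$$m_0=2^{-15h^2}k,\qquad S=L^3 2^{-h}k .$$
Note that $m_0\ge 2^{-L}k\ge k^{0.95}$ and $\Gamma^h m_0=2^{-h^2}k$. Objects of length at most $1/k$ are called *tiny* and are set aside until Section 2.5. At most $k^2$ objects remain.

### 2.1 Slots, Rows and Plans

An object of length $s\in(2^{-i-1},2^{-i}]$ has *class* $i$, *weight* $2^{-i}$ and *normalized length* $2^is$. The classes are the integers $0\le i<\log k$. A class is *large* if $i\le 8L$ and *small* otherwise.

Sort all objects by nondecreasing normalized length. The *position* of an object is the total weight of its predecessors. All positions lie in $[0,K)$, where $K$ is the power of two with $2k\le K<4k$. Let $\mu(z)$ be the largest normalized length of an object with position less than $z$, or $1/2$ if there is none. Define
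$$(\delta_i,\Lambda_i)=\begin{cases}(1,\;2^L)&\text{if $i$ is large,}\\ (2^{-\lfloor i/8\rfloor},\;2^{\lfloor i/8\rfloor})&\text{if $i$ is small.}\end{cases}$$
The half-open dyadic subintervals of $[0,K)$ of length $\delta_i$ are the *cells* of class $i$. Those of length $\Lambda_i$ are its *windows*.

Let $z$ be the left endpoint of a cell of class $i$. A *slot* of class $i$ at position $z$ is an empty space of weight $2^{-i}$ and length $2^{-i}\mu(z)$. If $i$ is small, two such slots can be glued into a *package* of class $i-1$. The package has position $z$, weight $2^{1-i}$ and length $2^{1-i}\mu(z)$.

Objects and packages are both called *pieces*. A piece is at least as long as the slot of its class in its own cell. It fits into a slot of its class in any later cell.

A *row* is a pair $\rho=(i,J)$, where $J$ is a dyadic subinterval of $[0,K)$ with $\delta_i\le|J|\le\Lambda_i$. The row is large or small according to $i$. Its *unit* is $\omega_\rho=2^{-i}/\delta_i$ and its *cost* is $\ell_\rho=2(i+L)$. We write $\ell(D)$ for the total cost of a set $D$ of rows. For a vector $v$ indexed by the rows, let
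$$\|v\|^2=\sum_\rho \ell_\rho v_\rho^2,\qquad |v|=\sum_{\rho\text{ large}}|v_\rho| .$$

There are two kinds of *columns*.

- A *bin column* is a multiset of slots of total length at most 1 in which no slot of a small class is repeated.
- A *pair column* of a small class $i$ is one package of class $i-1$ together with its two slots.

We identify a column with a vector. Its entry in row $\rho=(i,J)$ is $\omega_\rho$ times the number of its slots of class $i$ in $J$, minus $\omega_\rho$ times the number of its packages of class $i$ in $J$. Similarly, let $b_\rho$ be $\omega_\rho$ times the number of objects of class $i$ in $J$.

A *plan* $x$ is a multiset of at most $k$ bin columns and, for each small $i$, at most $2^ik$ pair columns of class $i$. The list of these numbers of columns is the *census* of $x$. There are $2^{O(\log^2k)}$ censuses. The sum of the columns of $x$ is denoted by $\sigma(x)$.

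**Lemma 2.1**

*(a) We have $\sum_\rho2^{-\ell_\rho}\le m_0$, and the rows given by windows have total cost at most $m_0$. There are at most $72Lk$ large rows, each of cost at most $18L$.*

*(b) Every column has $|v|\le\nu$. A bin column has $\|v\|^2=O(L^2)$, of which the small rows contribute at most $2^{-L}$.*

*(c) In every plan, the pair columns satisfy $\sum\|v\|^2\le m_0$, and all columns together satisfy $\sum|v|\le2k\nu$.*

Proof: Class $i$ has fewer than $2K/\delta_i$ rows and exactly $K/\Lambda_i$ windows. Summing over $i$ gives $\sum_\rho 2^{-\ell_\rho}=O(2^{-2L}k)$ and total window cost $O(L^22^{-L}k)$. Part (a) follows.

Since $\mu\ge1/2$, the slots of a bin column have total weight at most 2. A slot of a large class is counted in $L+1$ rows. Hence $|v|\le\nu$, and the large rows contribute at most $36L\nu$ to $\|v\|^2$.

In a small class $i$, a bin column has at most $2^{i+1}$ slots. Each is counted in $O(i)$ rows, and each row counts at most $\Lambda_i/\delta_i\le2^{i/4}$ of them. As $\omega_\rho^2\le2^{-7i/4}$ and $\ell_\rho=O(i)$, this class contributes $O(i^22^{-i/2})$.

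A pair column of class $i$ has $O(i)$ nonzero entries, each of size $O(2^{-7i/8})$. So it has $\|v\|^2=O(i^22^{-7i/4})$. It has $|v|=(L+1)2^{-8L}$ if $i=8L+1$, and $|v|=0$ otherwise. Summing over $i>8L$ proves (b) and (c). □

The next two lemmas translate between packings and plans.

**Lemma 2.2** *If the objects fit in $k$ bins, then there is a plan $X^*$ with $\sigma(X^*)=b$ and $\sum_{v\in X^*}|v_\rho|\le4|J|/\delta_i$ for every row $\rho=(i,J)$.*

Proof: Consider one bin and go through the small classes in order of decreasing $i$. While the bin holds two pieces of class $i$ from the same cell, replace them by the package made of two slots of that cell, and record the pair column. Finally, replace every remaining piece by the slot of its cell. No step increases the load, so we obtain a bin column. Each piece has been exchanged for exactly one slot of its own class and cell. Thus $\sigma(X^*)=b$.

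The cells of different classes are nested. By induction, each piece of class $i$ therefore stands for a set of objects of classes at least $i$. These objects have total weight $2^{-i}$ and lie in the cell of the piece. Different pieces of class $i$ stand for disjoint sets.

The total weight is at most $2k$, so there are at most $2^ik$ pair columns of class $i$. The objects of classes at least $i$ in $J$ weigh at most $|J|+2^{-i}\le2|J|$. Hence $J$ contains at most $2^{i+1}|J|$ pieces of class $i$, and equally many slots of class $i$. This gives the stated bound. □

We fix such a plan $X^*$ if one exists. A value $n\omega_\rho$ is *legal* for row $\rho$ if $n$ is an integer with $|n|<2^{\ell_\rho-1}$. A set $D$ of rows has at most $2^{\ell(D)}$ assignments of legal values. By Lemma 2.2, if $X\subseteq X^*$, then every multiple of $\omega_\rho$ within distance $4\tau+2$ of $\sigma(X)_\rho$ is legal.

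**Lemma 2.3** *Let $x$ be a plan such that $\sigma(x)-b$ is zero on the rows given by windows. Suppose that its entries have absolute value at most $(2h+1)\theta$ on large rows and at most $3^h\theta$ on small rows. Then $x$ can be converted in polynomial time into a packing of the objects that are not tiny into $k+O(h^8)$ bins.*

Proof: Let $H_i$ be the assumed bound for class $i$. We consider the slots and packages of $x$ together with the objects of the instance. In every row interval of class $i$, the weights of the pieces and of the slots of that class differ by at most $H_i\delta_i$.

We first bound the weight of the pieces in one cell $C$ of class $i$. For $j\ge i$, let $o_j$ be the weight of the pieces of class $j$ in $C$. Packages of class $j$ exist only for $j\ge8L$. They weigh as much as the slots inside them, so those in $C$ weigh at most $o_{j+1}+H_{j+1}\delta_{j+1}$. The objects of classes at least $i$ in $C$ weigh at most $2\delta_i$. Hence
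$$o_i\le 2\delta_i+\sum_{j>\max(i,8L)}H_j\delta_j .$$

The cells after $C$ form a disjoint union of windows and at most $L+i$ other row intervals. So the weight of the pieces of class $i$ in or after $C$ exceeds the weight of the slots of class $i$ after $C$ by at most
$$\alpha_i=(L+i)H_i\delta_i+2\delta_i+\sum_{j>\max(i,8L)}H_j\delta_j .$$

In each class $i$, discard the last $\lfloor2^i\alpha_i\rfloor$ pieces in order of position, or all of them if there are fewer. The $j$-th last remaining piece then lies in an earlier cell than the $j$-th last slot, and we place it in that slot.

The discarded pieces, with their contents, have total length at most
$$\sum_i\alpha_i=O(L^2h\theta)+O(L3^h\theta2^{-L})=O(h^7\log h).$$
First Fit packs them into $O(h^8)$ further bins. □

### 2.2 Halving a Plan

To control correlations between the errors of different plans, we use additional linear constraints. A *test family* with parameter $p\in[m_0,\Gamma^hm_0]$ is a set $U$ of vectors, called *tests*, that are supported on the large rows and satisfy
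$$\|u\|_1\le1,\qquad \|u\|_\infty\le1/p,\qquad \ln(1+|U|)\le2^{-8h}p .$$
All inner products are the standard ones.

Let $\mathcal F$ be the set of vectors $f$ with $\|f\|^2\le L^3m_0$ whose entries are multiples of $\eta/2$. The vectors $2f/\eta$ are integral and have squared norm at most $4L^32^{4h}m_0$. Since $\sum_{z\in\mathbb Z}2^{-\ell z^2}\le1+4\cdot2^{-\ell}$, Lemma 2.1(a) gives
$$|\mathcal F|\le2^{4L^32^{4h}m_0}\prod_\rho(1+4\cdot2^{-\ell_\rho})\le\exp(5L^32^{4h}m_0).\tag{1}$$

We use the following theorem of Lovett and Meka [22]. Let $z\in[-1,1]^n$, let $a_1,\dots,a_r\in\mathbb R^n$, and let $\kappa_1,\dots,\kappa_r\ge0$ satisfy $\sum_j\exp(-\kappa_j^2/16)\le n/16$. For small $\gamma>0$, a randomized algorithm running in time polynomial in $n$, $r$ and $1/\gamma$ finds, with probability at least $0.1$, a point $z'\in[-1,1]^n$ such that

- $|\langle z'-z,a_j\rangle|\le\kappa_j\|a_j\|_2$ for all $j$, and
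- $|z'_j|\ge1-\gamma$ for at least $n/2$ indices.

Success can be checked, so we repeat the algorithm until it succeeds.

**Lemma 2.4** *Let $x$ be a plan with $n$ bin columns, and let $\mathcal U$ be a union of at most $h$ test families. In expected time polynomial in $k+|\mathcal U|$ we can split $x$ into plans $x^+$ and $x^-$, each with at most $(n+m_0)/2$ bin columns, and find $f\in\mathcal F$ and $g$ such that*
$$\sigma(x^\pm)=\tfrac12\sigma(x)\pm(f+g),\qquad \|g\|_\infty\le\tau,\qquad |\langle u,g\rangle|\le\eta\quad\text{for all }u\in\mathcal U .$$

Proof: Give each bin column $v_j$ a variable $z_j$, initially 0. Call $j$ *alive* if $|z_j|<1-1/k$, and let $n'$ be the number of alive indices. Call a large row $\rho$ *heavy* if $\sum_{j\text{ alive}}v_{j\rho}>100\nu$. By Lemma 2.1(b), at most $n'/100$ rows are heavy.

While $n'>m_0$, apply the theorem to the alive variables, with $\gamma=1/k$ and the following constraints.

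1. The all-ones vector and the heavy rows get $\kappa=0$.
2. A small row with coefficient vector $a\ne0$ gets $\kappa=1/\|a\|_2$. It contributes at most $16\|a\|_2^2$ to the sum in the theorem.
3. For a test $u$ in a family $U$, let $u'$ be its restriction to the rows that are not heavy. The vector with entries $\langle u',v_j\rangle$ gets $\kappa=4\sqrt{\ln(1+|U|)}$.

The sum in the theorem is at most $1+n'/100+16\cdot2^{-L}n'+h\le n'/16$, as required. Each round halves $n'$, so there are at most $L$ rounds.

Let $w=\sum_jz_jv_j$ at the end. A large row of $w$ stays zero while it is heavy, and afterwards it changes by at most $200\nu$ in total. A small row changes by at most 1 in each round. Thus $\|w\|_\infty\le200\nu$.

A vector in item 3 has entries of absolute value at most $\nu/p$ and $\ell_1$-norm at most $100\nu$. In one round, $\langle u,w\rangle$ therefore changes by at most
$$4\sqrt{2^{-8h}p}\cdot\sqrt{100\nu^2/p}=40\nu2^{-4h}.$$
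Hence $|\langle u,w\rangle|\le\eta$.

Now give the columns independent random signs, with mean $z_j$ for bin columns and mean 0 for pair columns. The signs define $x^+$ and $x^-$. Write the signed sum of the columns as $w+w'$.

The signs of the bin columns have total mean 0 and total variance at most $m_0+2$. By Lemma 2.1, $\mathbb E\|w'\|^2=O(L^2m_0)$. So with probability at least $1/2$, we have $\|w'\|^2\le L^3m_0$ and the numbers of bin columns in the two parts differ by at most $m_0$. Repeat until this happens.

Obtain $f$ by rounding each entry of $w'/2$ toward zero to a multiple of $\eta/2$, and let $g=(w+w')/2-f$. The rounding changes every entry, and the value of every test, by at most $\eta/2$. □

### 2.3 Packing a Small Fraction of the Bins

The subproblems of our recursion are called *requests*. A request of *height* $a\in\{0,\dots,h\}$ consists of

- a budget $m$ with $m_0\le m\le\Gamma^{h-a}m_0$;
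- a census;
- a target vector $t$, whose entries are multiples of $2^{a-h-\lceil\log k\rceil}$;
- a set $D$ of *protected* rows with $\ell(D)\le m$, and a value $y_\rho$ for each of them;
- at most $h-a$ test families, with a bound $\beta_u$ for each test $u$.

A plan $x$ *matches* the request if it has the given census and $\sigma(x)=y$ on $D$. Its *error* is $e(x)=\sigma(x)-t$.

A *witness* is a matching plan $X\subseteq X^*$ that has at most $2^{a-h}k+m_0$ bin columns and satisfies
$$\|e(X)\|_\infty\le2\tau,\qquad \langle u,e(X)\rangle\le\beta_u\quad\text{for all tests }u .$$

Let $\eta_a=4q3^a\eta$. An *answer* is a matching plan whose error $e$ has the following properties.

(A1) $|e_\rho|\le(2a+1)\theta$ on large rows, and $|e_\rho|\le3^a\theta$ on small rows.

(A2) The large rows with $|e_\rho|>\theta$, called the *bad* rows, have total cost at most $\Gamma m/2$.

(A3) $\langle u,e\rangle\le\beta_u+\eta_a$ for all tests $u$.

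To *solve* a request is to return an answer or to report failure. Failure is allowed only if there is no witness.

We now describe a dynamic program for requests of height 0. Let $M\le3k^2$ be the number of columns in the census. The case $M=0$ is trivial.

Let $E$ consist of $D$ and all large rows $(i,J)$ with $|J|\ge2^h$. Then $\ell(E)=O(L^22^{-h}k)\le S$. We try all legal extensions of $y$ to $E$. For a test $u$, let $u^\circ$ be its restriction to the rows outside $E$, and put
$$\gamma_u=\beta_u+\langle u,t\rangle-\sum_{\rho\in E}u_\rho y_\rho .$$
If $z=y$ on $E$, then $\langle u,z-t\rangle-\beta_u=\langle u^\circ,z\rangle-\gamma_u$.

For a sum $z$ of $r$ columns, a test family $U$ with parameter $p$, and a set $F$ of rows, define
$$d_\rho(z,r)=\max\Big\{0,\ \Big|z_\rho-\frac rMt_\rho\Big|-\frac rM\,2\tau\Big\},$$
$$\Psi_U(z,r)=\frac1\lambda\ln\Big(1+\sum_{u\in U}\exp\Big(\lambda\langle u^\circ,z\rangle-\lambda\frac rM\gamma_u\Big)\Big),\qquad\text{where }\lambda=2^{-4h}p,$$
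$$\Omega_F(z,r)=\sum_{\rho\notin F}\ell_\rho\,d_\rho(z,r)^2+\frac{100S}\eta\sum_U\Psi_U(z,r).$$

A *state* consists of a census not exceeding the requested one, a set $F\supseteq E$ of *frozen* rows, and legal values on $F$. A plan with $r$ columns and sum $z$ *belongs* to the state if it has this census and these values, and if $d_\rho(z,r)\le1$ for all $\rho\notin F$.

We store at most one plan for each state, beginning with the empty plan and $F=E$. The candidates for a state with frozen set $F'$ are obtained by adding one column to a plan stored for a state with frozen set $F\subseteq F'$. Among the candidates that belong to the state, we keep one that minimizes $\Omega_{F'}$, breaking ties by a fixed rule.

Only states with $\ell(F)\le25S$ are computed. At the end we return any stored plan that is an answer.

**Lemma 2.5** *The dynamic program solves every request of height 0 in time $2^{O(S)}|I|^{O(1)}$.*

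Proof: *Running time.* There are at most $2^{25S}\prod_\rho(1+2^{-\ell_\rho})=2^{O(S)}$ sets of cost at most $25S$. So there are $2^{O(S)}$ states.

Fix a stored plan and a state to be reached. Pair columns can be tried one by one. A bin column has at most $2^{8L+1}\le2k^{0.4}$ slots of large classes, and we try all $2^{O(S)}$ choices for them. Such a choice determines the large rows and every $\Psi_U$.

It remains to choose zero or one slot in each cell of a small class. The small rows form binary trees whose leaves are these cells. Their contribution to $\Omega$ takes only $k^{O(1)}$ values, because the $d_\rho$ are at most 1 and have a common denominator of size $k^{O(1)}$.

Working from the leaves up, we compute the least total length of the slots in a subtree, for each number of slots and each contribution to $\Omega$. At each node we reject the numbers of slots that violate the condition of its row. The trees are then combined in the same way. This finds the best column in polynomial time.

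*Following a witness.* Let $X$ be a witness, let $T=\sigma(X)$, and consider the run in which $y=T$ on $E$. Frozen sets only grow. Hence the entries with $\ell(F)\le25S$ would be the same if all states were computed, and we analyze the table of all states.

Write $\bar v=v-T/M$ and $S_\rho=\sum_{v\in X}\bar v_\rho^2$. By Lemma 2.1,
$$\sum_\rho\ell_\rho S_\rho\le\sum_{v\in X}\|v\|^2\le S .$$
Let $v_1,\dots,v_M$ be a uniformly random ordering of $X$. Put $T_r=v_1+\dots+v_r$ and $\Delta_r=T_r-rT/M$. For $r<M$,
$$\mathbb E[\bar v_{r+1}\mid v_1,\dots,v_r]=-\frac{\Delta_r}{M-r},\qquad \mathbb E\,\Delta_{r,\rho}^2\le\frac{M-r}MS_\rho .\tag{2}$$

We define a sequence of states, with frozen sets $F_r$ and stored sums $z_r$. Start with $F_0=E$ and $z_0=0$. Given $F_r$ and $z_r$, put $z'=z_r+v_{r+1}$. Obtain $F_{r+1}$ from $F_r$ by adding

- the rows with $d_\rho(z',r+1)>1$ (*first kind*), and
- the other rows with $|\Delta_{r+1,\rho}|>1$ (*second kind*).

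The next state has the census of $v_1,\dots,v_{r+1}$ and the values of $z'$ on $F_{r+1}$. Let $z_{r+1}$ be the sum of the plan stored there.

A row outside $F_r$ satisfies
$$|z_{r,\rho}-T_{r,\rho}|\le\Big|z_{r,\rho}-\frac rMt_\rho\Big|+\frac rM|t_\rho-T_\rho|+|\Delta_{r,\rho}|\le4\tau+2 .$$
The difference $z_{r,\rho}-T_{r,\rho}$ does not change in the step that freezes the row, or in any later step. On $E$ it is always zero. So all values are legal, the extended plan is a candidate, and the sequence is well defined.

It also follows that the final plan matches the request and that $\|z_M-t\|_\infty\le6\tau+2\le\theta$. This gives (A1) and (A2). We must still find an ordering for which $\ell(F_M)\le25S$ and (A3) holds.

*Growth of $\Psi_U$.* For $u\in U$, put $\xi_u(v)=\langle u^\circ,\bar v\rangle$ and $\zeta_u=\xi_u+\lambda\xi_u^2$. Lemma 2.1(b) gives $|\xi_u|\le2\nu/p$. Thus $\lambda|\xi_u|\le1/2$ and $|\zeta_u|\le2|\xi_u|$.

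The rows in the support of $u^\circ$ have $|J|<2^h$, so Lemma 2.2 gives $\sum_{v\in X}|\xi_u(v)|\le2^{h+3}$. Therefore
$$\sum_{v\in X}\xi_u(v)^2\le V:=2^{h+4}\nu/p .$$

Since $X$ is a witness, $\langle u^\circ,T\rangle\le\gamma_u$. We use $e^x\le1+x+x^2$ for $|x|\le1$ and $\ln(1+x)\le x$ to get
$$\Psi_U(z',r+1)-\Psi_U(z_r,r)\le\sum_{u\in U}\pi_u\,\zeta_u(v_{r+1}).$$
Here the weights $\pi_u\ge0$ are determined by $z_r$ and $r$, and their sum is at most 1. Given $v_1,\dots,v_r$, the expected increase is thus at most $Z_r/(M-r)$, where
$$Z_r=\max\Big\{0,\ \max_{u\in U}\sum_{j>r}\zeta_u(v_j)\Big\}.$$

We bound $\mathbb EZ_r$ in two ways. The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement [12, Theorem 4]. As $\sum_{v\in X}\xi_u(v)=0$, this gives
$$\mathbb E\exp\Big(\lambda\sum_{j>r}\zeta_u(v_j)\Big)\le\exp\Big(\frac{M-r}M\sum_{v\in X}\big(\lambda\zeta_u(v)+\lambda^2\zeta_u(v)^2\big)\Big)\le e^{5\lambda^2V}.$$
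By Jensen's inequality,
$$\mathbb EZ_r\le\frac{\ln(1+|U|)}\lambda+5\lambda V\le A:=81\nu2^{-3h}.$$
On the other hand, Lemma 2.1(c) gives $\sum_{v\in X}\max_u|\zeta_u(v)|\le8k\nu/p\le A':=8\nu2^L$. So we also have $\mathbb EZ_r\le(M-r)A'/M$.

Since $\Psi_U(0,0)\le A$, the initial value and these bounds on the expected increases add up to at most
$$A+\sum_{j=1}^M\min\Big\{\frac Aj,\frac{A'}M\Big\}\le A\Big(3+\ln\frac{A'}A\Big)\le\frac\eta{100h}.\tag{3}$$

*Rows of the first kind.* Let $Y_r$ be $\Omega_{F_r}(z_r,r)$ plus the cost of the rows of the first kind in $F_r$. For $\rho\notin F_r$, let $w_\rho$ be $d_\rho(z_r,r)$ with the sign of $z_{r,\rho}-rt_\rho/M$. Put $w=0$ on $F_r$. Then $\|w\|^2\le Y_r$.

Since $\|T-t\|_\infty\le2\tau$, every row outside $F_r$ satisfies $d_\rho(z',r+1)\le|w_\rho+\bar v_{r+1,\rho}|$. Freezing a row of the first kind removes more than its cost from $\Omega$. Freezing a row of the second kind, or passing to the stored plan, does not increase $\Omega$. Hence
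$$Y_{r+1}-Y_r\le\|w+\bar v_{r+1}\|^2-\|w\|^2+\frac{100S}\eta\sum_U\big(\Psi_U(z',r+1)-\Psi_U(z_r,r)\big).$$

By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|w+\bar v_{r+1}\|^2-\|w\|^2\big]\le\frac SM+2\sqrt{\frac{S\,\mathbb EY_r}{M(M-r)}} .$$
Let $\bar Y=\max_r\mathbb EY_r$. Summing over $r$ and using (3) gives $\bar Y\le2S+4\sqrt{S\bar Y}$. Thus $\bar Y\le20S$.

*Rows of the second kind.* By (2), $\Delta_{r,\rho}/(M-r)$ is a martingale. Let $r_0=\lfloor M/2\rfloor$. Kolmogorov's maximal inequality gives
$$\Pr\Big[\max_{r\le r_0}|\Delta_{r,\rho}|>1\Big]\le M^2\,\frac{\mathbb E\Delta_{r_0,\rho}^2}{(M-r_0)^2}\le2S_\rho .$$
Reversing the order gives the same bound for the remaining values of $r$. So the rows of the second kind have expected cost at most $4S$.

For some ordering, $Y_M$ and the cost of the rows of the second kind therefore add up to at most $24S$. Then $\ell(F_M)\le25S$, and $\Psi_U(z_M,M)\le\eta$ for every $U$. The latter inequality implies (A3). □

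### 2.4 Joining and Averaging

Consider a request of height $a\ge1$, possibly extended by one more test family with bounds. The following procedure JOIN looks for a matching plan whose error satisfies
$$\begin{aligned}|e_\rho|&\le2a\theta&&\text{on large rows,}\\ |e_\rho|&\le2\cdot3^{a-1}\theta&&\text{on small rows,}\\ \langle u,e\rangle&\le\beta_u+2\eta+2\eta_{a-1}&&\text{for all tests }u.\end{aligned}\tag{4}$$

JOIN tries every $f\in\mathcal F$, every division of the census into two parts, and every legal assignment $y^+$ on $D$. For each choice it does the following.

1. It solves the request of height $a-1$ with budget $m$, the first part of the census, target $t/2+f$, and values $y^+$ on $D$. Suppose that this yields an answer $x^+$, and let $B$ be its set of bad rows.
2. For every legal assignment on $B\setminus D$, it solves the request of height $a-1$ with budget $\Gamma m$, the second part of the census, target $t/2-f$, and protected set $D\cup B$. The values are $y-y^+$ on $D$ and the chosen ones on $B\setminus D$.

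Both requests inherit all tests, with bounds $\beta_u/2+\eta$. By (A2), $\ell(D\cup B)\le\Gamma m$, so the second request is valid. As soon as it yields an answer $x^-$ for which $x^+\cup x^-$ satisfies (4), JOIN returns this union.

**Lemma 2.6** *If the extended request has a witness, then JOIN returns a matching plan satisfying (4).*

Proof: Every union considered matches the request. Split the witness $X$ into $X^+$ and $X^-$ by Lemma 2.4, using all the tests. Consider the iteration that takes $f$, the censuses and the values from this split.

Relative to the targets $t/2\pm f$, the errors of $X^\pm$ are $e(X)/2\pm g$. Their entries are at most $2\tau$ in absolute value, and their test values are at most $\beta_u/2+\eta$. Each part has at most $2^{a-1-h}k+m_0$ bin columns.

So $X^+$ is a witness for the first request. Whatever $B$ is, $X^-$ is a witness for the second request when the values of $\sigma(X^-)$ are chosen on $B\setminus D$. We obtain answers with errors $e^+$ and $e^-$, and their union has error $e^++e^-$.

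On $B$, the error $e^-$ equals that of $X^-$, so $|e^-_\rho|\le2\tau\le\theta$. On the other large rows, $|e^+_\rho|\le\theta$. In both cases the other summand is at most $(2a-1)\theta$ in absolute value. This proves the first bound in (4). The other two follow by adding the bounds (A1) and (A3) of the two answers. □

The plans found by JOIN may have many bad rows. We remove most of them by averaging. When a matching plan $x$ is split by Lemma 2.4, its *signature* consists of $f$, the census of $x^+$, and the values of $\sigma(x^+)$ on $D$.

Each of these values is a multiple of $\omega_\rho$ within distance $\tau$ of $y_\rho/2+f_\rho$. Given $f$, it has at most $2^{\ell_\rho}$ possibilities. By (1), the number of signatures is at most
$$N=\lceil\exp(6L^32^{4h}m)\rceil .$$

Suppose that two matching plans $x_1$ and $x_2$ have the same signature. Then their *average* $x_1^+\cup x_2^-$ also matches the request. The two vectors $f$ cancel, so
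$$e(x_1^+\cup x_2^-)=\tfrac12\big(e(x_1)+e(x_2)\big)+g_1-g_2 .\tag{5}$$

We generate $R(N+1)$ plans, one after the other, by calling JOIN. Each call uses a new test family that steers the plan away from the errors of its predecessors. To define it, put
$$p=2^{13h}m,\qquad \lambda=\frac1{3h\theta\sqrt R}.$$
For a sign $s\in\{1,-1\}$ and a set $G$ of generated plans, define on the large rows
$$z_\rho(s,G)=\lambda\sum_{x\in G}\big(s\,e(x)_\rho-2\tau\big)-L,\qquad u_\rho(s,G)=\frac sp\cdot\frac{\exp z_\rho(s,G)}{1+\exp z_\rho(s,G)} .$$

The new family consists of all $u=u(s,G)$ with $\|u\|_1\le1$, where $G$ ranges over the sets of fewer than $R$ earlier plans. Their bounds are $\beta_u=2\tau\|u\|_1$, which every witness satisfies. The logarithm of the size of the family is $O(R\log N)\le2^{5h}m=2^{-8h}p$. So it is a test family with parameter $p$.

We then perform $q$ rounds. In each round we split all current plans by Lemma 2.4, using the tests of the original request. We form as many disjoint pairs with equal signatures as possible and keep only their averages. At the end we return a surviving plan if it is an answer, and otherwise we report failure.

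**Lemma 2.7** *This procedure solves the request. It solves $2^{O(\Gamma m)}$ requests of height $a-1$, and its other work takes expected time $2^{O(S)}$.*

Proof: Each call to JOIN solves at most $N(1+2^{\Gamma m})$ requests, and $N=2^{O(\Gamma m)}$. There are $2^{O(S)}$ tests. This gives the bounds on the work.

Suppose that there is a witness. By Lemma 2.6, all calls to JOIN succeed. A round turns $n$ plans into at least $(n-N)/2$ plans, so some plan survives $q$ rounds.

By (5), the error of this plan is the mean error of $R$ of the generated plans, plus a vector $g$. Here $\|g\|_\infty\le2q\tau=\theta/4$, and $|\langle u,g\rangle|\le2q\eta$ for all original tests. Since $(2q+2)\eta\le\eta_{a-1}$, the bounds (4) yield (A1) and (A3).

To prove (A2), list these $R$ plans as $x_1,\dots,x_R$ in the order in which they were generated. Let $G_j=\{x_1,\dots,x_j\}$. Fix a sign $s$ and put
$$P_j=\sum_{\rho\text{ large}}\ln\big(1+\exp z_\rho(s,G_j)\big).$$
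By Lemma 2.1(a), $P_0\le72Lk\exp(-L)\le p/10$.

Assume that $j<R$ and $P_j\le p$, and let $u=u(s,G_j)$. Since $w/(1+w)\le\ln(1+w)$ for $w\ge0$, we have $p\|u\|_1\le P_j$. Hence $u$ was one of the tests when $x_{j+1}$ was generated, and (4) gives
$$\langle u,e(x_{j+1})\rangle\le2\tau\|u\|_1+\eta_a .$$

Adding $x_{j+1}$ changes $z_\rho$ by $\chi_\rho=\lambda(s\,e(x_{j+1})_\rho-2\tau)$. By (4), $|\chi_\rho|\le1/\sqrt R$. The term of row $\rho$ in $P_j$ therefore increases by
$$\ln\big(1+p|u_\rho|(\exp\chi_\rho-1)\big)\le p|u_\rho|\,(\chi_\rho+1/R).$$
Summing over the large rows gives
$$P_{j+1}\le P_j+\lambda p\big(\langle u,e(x_{j+1})\rangle-2\tau\|u\|_1\big)+\frac{P_j}R\le\Big(1+\frac1R\Big)P_j+\frac p{10R}.$$
The last step uses $\lambda\le1$ and $\eta_a\le4q(3/4)^h\le1/(10R)$.

By induction, $P_j\le\exp(1)\,p/5<p\ln2$ for all $j\le R$. So fewer than $p$ rows have $z_\rho(s,G_R)\ge0$. On every other large row,
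$$\frac sR\sum_{j=1}^Re(x_j)_\rho<2\tau+\frac L{\lambda R}\le2\tau+\frac\theta4\le\frac\theta2 .$$
We apply this to both signs and add $g$. At most $2p$ rows are then bad, and their cost is at most $36Lp\le\Gamma m/2$. □

### 2.5 The Complete Algorithm

The pieces are put together as follows.

**Algorithm** HALVEANDAVERAGE$(I,\varepsilon)$

**Input:** A cutting stock instance $I$ and a number $0<\varepsilon\le1/2$.

1. Let $h$ be the larger of $\lceil2\log(1/\varepsilon)\rceil$ and a sufficiently large constant. Let $k$ be the least integer that is at least 2 and at least the total length of the objects.
2. If $k<2^{20L}$, pack the objects that are not tiny with the algorithm of [20], and go to Step 5.
3. For every census, solve the request of height $h$ with budget $m_0$, target $b$ and no tests, in which the rows given by windows are protected with the values of $b$. If all these requests fail, increase $k$ by one, recompute the data of Section 2.1, and repeat this step.
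4. Convert the answer into a packing by Lemma 2.3.
5. Add the tiny objects by First Fit, one type at a time.

Irrational numbers occur only in the algorithm of [22], in the entries of the tests, and in $\Omega$. The estimates involving them have slack at least $k^{-O(1)}$, so polynomially many bits of precision suffice. Feasibility of the packing depends only on rational data.

**Theorem 2.1** *There is a randomized algorithm that, given a cutting stock instance $I$ and $0<\varepsilon\le1/2$, always returns a packing into at most $OPT+O(\log^8(1/\varepsilon))$ bins. Its expected running time is $2^{\varepsilon\, OPT}(|I|+OPT)^{O(1)}$. The implied constants are absolute.*

Proof: If Step 2 applies, it packs at most $k^2$ objects in polynomial time. Since $OPT\le2k+1$, it uses $OPT+O(L^2)$ bins.

Otherwise Step 3 starts with some $k\le OPT$. When $k=OPT$, the plan $X^*$ of Lemma 2.2 is a witness for one of its requests. By Lemmas 2.5 and 2.7, Step 3 therefore ends with $k\le OPT$. By (A1), the answer satisfies the hypothesis of Lemma 2.3. We obtain a packing into $OPT+O(h^8)$ bins.

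If Step 5 opens a new bin, then all bins but one have load greater than $1-1/k$. As the total length is at most $k$, there are then at most $k+2\le OPT+3$ bins. This step takes polynomial time, since one division determines how many objects of a type fit in a bin. Since $h=O(\log(1/\varepsilon))$, the bound on the number of bins follows.

A request of positive height has $\Gamma m\le2^{-h^2}k\le S/h$. By Lemma 2.7, the recursion thus consists of $2^{O(S)}$ requests. Each of them takes expected time $2^{O(S)}|I|^{O(1)}$, apart from its recursive calls. Finally, $S=O(h^62^{-h}k)$. For sufficiently large $h$, the factor $2^{O(S)}$ is therefore at most $2^{2^{-h/2}k}\le2^{\varepsilon\, OPT}$. □

**Corollary 2.1** *Let $I$ have $d$ object types, and suppose that an optimum basic solution $x^*$ of the Gilmore–Gomory relaxation is given. Let $\tilde I$ consist of the objects that remain after packing according to $\lfloor x^*\rfloor$. For every $0<\varepsilon\le1/2$, a packing of $I$ into at most*
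$$LP(I)+\big(OPT(\tilde I)-LP(\tilde I)\big)+O(\log^8(1/\varepsilon))$$
*bins can be found in expected time $2^{\varepsilon d}|I|^{O(1)}$. If $\tilde I$ satisfies MIRUP, this is at most $OPT(I)+O(\log^8(1/\varepsilon))$.*

Proof: As in [19], $x^*$ has at most $d$ positive entries, so $OPT(\tilde I)\le d$. Its fractional parts form a feasible fractional solution for $\tilde I$. Hence $\lfloor x^*\rfloor$ uses at most $LP(I)-LP(\tilde I)$ bins. We apply Theorem 2.1 to $\tilde I$. Under MIRUP, $OPT(\tilde I)-LP(\tilde I)<2$. □
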